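# Minimax-optimal Zeroth-order Algorithms for Stochastic Generalized Nash Equilibrium Seeking under Unknown Externalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the variational equilibrium of a strongly monotone game with shared constraints can be learned from $T$ plays, when a play gives each player one noisy value of its own cost. For $N$ players with $d$-dimensional strategies, monotonicity modulus $\tau$, noise variance $\sigma^2$ and costs bounded by $B\le\infty$, the minimax mean-square error is of order**

$$\frac{Nd\sigma}{\tau}\sqrt{\frac{\Lambda}{T}},\qquad \Lambda=1+\min\Big\{\frac{B^2}{\sigma^2},\ \frac{N}{\log(T/N)}\Big\}.$$

**The constants depend only on the condition number of the game and the aspect ratio of the feasible set. The overhead $\Lambda$ is caused by externalities that have no effect on the equilibrium. The lower bound holds for a central planner. The upper bound is attained with feasible plays only, using factorial experiments in which about $\log(T/N)$ players probe together. After a polynomial burn-in, the same error is attained without a coordinator, multipliers or messages, by players who learn about the constraint only when their own move is refused.**

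***Index Terms*—Stochastic generalized Nash equilibrium, zeroth-order algorithm, minimax rate, externalities, factorial design, decentralized learning.**

## I. Introduction

Generalized Nash equilibrium (GNE) problems describe selfish agents that share limited resources. Their variational equilibria solve a variational inequality (VI) [1], [2]. When gradients are available, these equilibria can be computed with a coordinator or by exchanging multipliers [3], [4].

Often a player can only measure its own noisy cost. The measurement contains the effect of its own action, which it wants to estimate, and the effect of everybody else's. If all players experiment at once, they disturb each other's measurements. If they take turns, each of them waits for most of the time. The question is how much this conflict must cost.

Most existing methods let all players experiment at once. This is the case for the GNE algorithm of [5], and for the work on games without shared constraints, where the mean-square rate $T^{-1/3}$ of [6] was improved to $T^{-1/2}$ in [7], [8]. The constants in these rates grow with the magnitude of the costs. With affine shared constraints and noise-free two-point evaluations, [9] obtains the rate $T^{-4/7}$; see also [10]. The lower bounds used in this literature come from single-agent optimization [11], [12], so they do not capture interference between players.

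Zou and Lygeros [13] proposed the other approach. In their semi-decentralized algorithm, each player compares averaged costs at a common profile and at a unilateral deviation, while a dual player prices the constraint. They prove convergence, observe that the variance of their estimate does not depend on the magnitude of the costs, and report good scalability. They name the parameters that should govern the rate, but do not derive it. On a physical system, one of their iterations needs $N+1$ different profiles. This leaves open whether independence of the cost magnitude is compatible with scalability.

Here we answer this question by finding the minimax error, with sharp dependence on $N,d,T,\sigma,B$ and $\tau$. Under the assumptions of [13], every algorithm needs a factor of order $1+N/\log(T/N)$ more plays than $N$ isolated agents would, and a factorial design attains this factor. For bounded costs, the better of this design and simultaneous probing is optimal. We also show that the dual player can be removed without changing the error bound. For comparison, the recent feasible dynamics of [14] exchange multipliers, while the method of [15] avoids that exchange but reaches a GNE that depends on its initialization. Both use gradients.

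Several ingredients are classical: factorial designs [16], spherical smoothing with shrinkage [17], and growing batches [18]. Our lower bound combines the van Trees inequality [19] and perturbed quadratics as in [11], [12] with a truncated form of the edge-isoperimetric inequality of the cube [20], which we prove by a heavy–light decomposition [21]. The coordinator is replaced by an annealed random walk, in the spirit of [22]. Coordinate walks in convex bodies are studied in [23]–[25], and the use of many scales near the boundary follows [24].

Section II states the model. Section III presents the algorithm and the main theorem. Section IV applies them to a Cournot market, and Section V concludes. The longer proofs are in the Appendix.

## II. Formulation of Game Model

Let $n=Nd$. A profile $u\in\mathbb R^n$ has blocks $u_i\in\mathbb R^d$, and $u_{-i}$ collects the blocks other than $u_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_{\max}=\max_i\|u_i\|$, and $\Pi_{\mathcal Q}$ for the projection onto $\mathcal Q$. The symbol $\log$ denotes the logarithm to base two.

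### A. Stochastic Generalized Game

The profile must lie in a set $\mathcal Q$. Player $i$ minimizes its expected cost $f_i(u)=\mathbb E[F_i(u;\xi_i)]$ over $\{u_i:(u_i,u_{-i})\in\mathcal Q\}$. The pseudo-gradient $M$ has blocks $M_i=\nabla_{u_i}f_i$.

**Assumption 1.** *Each $f_i$ is continuously differentiable and convex in $u_i$. The set $\mathcal Q$ is compact and convex, and*
$$\{\|u\|_{\max}\le\rho\}\subset\mathcal Q\subset\{\|u\|_{\max}\le R\}.$$

Thus the origin is placed at a Slater point. We call $\alpha=R/\rho$ the aspect ratio. In [13], $\mathcal Q=\{u\in\prod_i\mathcal U_i:Au\le b\}$.

**Assumption 2.** *On $\mathcal Q$, the map $M$ is $\tau$-strongly monotone and $L$-Lipschitz.*

We put $\kappa=L/\tau$ and take $\kappa\ge3$, enlarging $L$ if necessary. There is a unique $u^*\in\mathcal Q$ with $\langle M(u^*),u-u^*\rangle\ge0$ for all $u\in\mathcal Q$ [2, Theorem 2.3.3]. It is the variational equilibrium.

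**Assumption 3.** *On $\mathcal Q$ we have $|f_i|\le B$, where $4\tau R^2\le B\le\infty$. Given the past and the algorithm's random choices, each observed cost has mean $f_i(u)$ and variance at most $\sigma^2$, where $\sigma>0$.*

The value $B=\infty$ corresponds to [13]. The lower limit on $B$ is a normalization, since strong monotonicity already forces $B\ge\tau\rho^2/4$.

Adding a function $h_i(u_{-i})$ to $f_i$ changes neither $M$ nor $u^*$. We call such a term an *externality*. Assumption 2 places no restriction on it.

### B. Plays and Minimax Error

In a *play*, one profile is implemented and every player observes its own noisy cost once. Define
$$\mathcal R_T=\inf\ \sup\ \mathbb E\|\hat u-u^*\|^2 .$$
The supremum is over all games on $\mathcal Q$ that satisfy Assumptions 1–3. The infimum is over all adaptive randomized algorithms that output $\hat u$ after at most $T$ plays. These algorithms may know $\mathcal Q$ and pool the observations of all players.

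We also consider a much weaker information structure, the *refusal model*. The players know their indices, a common clock, $T$, the constants above, and a bound $G\ge\max_{\mathcal Q}\|M\|_{\max}$. They have no other knowledge of $\mathcal Q$, do not observe each other, and send no messages. Each round is of one of two kinds:

- a play, which the algorithm must guarantee to be feasible;
- an attempt by one player to change its own strategy. If the new profile would leave $\mathcal Q$, the attempt is refused, and only that player is told.

Rounds of both kinds count towards $T$.

## III. Factorial Zeroth-order Algorithm

The rate and the algorithm are expressed through
$$\Lambda=1+\min\Big\{\frac{B^2}{\sigma^2},\frac N{\log(T/N)}\Big\},\qquad w=\Big(\frac{d^2\sigma^2\Lambda}{\tau^2T}\Big)^{1/4},\qquad K=\Big\lceil2\kappa^2\ln\frac{eR}{w}\Big\rceil. \tag{1}$$
Here $w$ is the probing radius and $K$ is the number of iterations. We assume throughout that
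$$w\le\rho,\qquad T\ge16K^2d^4N. \tag{2}$$
Probing takes place around points $z=(1-w/\rho)u$ with $u\in\mathcal Q$. By convexity,
$$z+v\in\mathcal Q\quad\text{whenever }\|v\|_{\max}\le w. \tag{3}$$

### A. Background: Simultaneous probing

In the standard design [6], [17], every player draws $v_i$ uniformly from the unit sphere of $\mathbb R^d$. The profile $z+wv$ is played, and player $i$ records $(d/w)F_iv_i$. Given a budget of $P$ plays, the estimate $\hat g_i$ is the average of $\lfloor P\rfloor$ such records. We assign to this design the *overhead* $\Gamma=1+B^2/\sigma^2$.

### B. Primal updates: Factorial probing

Fix an integer $k\ge1$ and split the players into $\lceil N/k\rceil$ groups of size at most $k$. One *pass* runs as follows.

Every player draws a uniformly random orthonormal basis $v_i^1,\dots,v_i^d$. For each group, each $l\le d$ and each sign vector $\varepsilon\in\{\pm1\}^k$, there is one play. In it, each member $i$ of the group uses $z_i+w\varepsilon_iv_i^l$, where $\varepsilon_i$ is the entry of $\varepsilon$ assigned to that member. All other players stay at $z$. From the costs $F_i^{l,\varepsilon}$ observed while its group is active, player $i$ records
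$$\sum_{l=1}^d v_i^l\,\frac1{2^kw}\sum_{\varepsilon}\varepsilon_iF_i^{l,\varepsilon}. \tag{4}$$

We assign to this design the overhead $\Gamma=\lceil N/k\rceil$. A pass takes $S=d\,\Gamma\,2^k$ plays, and $\hat g_i$ averages (4) over $\lfloor P/S\rfloor$ passes.

Every externality cancels exactly in (4), because the plays pair up into profiles that differ only in $u_i$. The case $k=1$ is a central-difference form of the unilateral comparison in [13]. For larger $k$, each play belongs to such a pair for $k$ players at once.

**Lemma III.1.** *Let $P\ge1$ for simultaneous probing, or $P\ge dS$ for factorial probing. Then*
$$\mathbb E\|\hat g-M(z)\|^2\le8NL^2w^2+\frac{2Nd^2\sigma^2\Gamma}{w^2P}.$$

*Proof.* See Appendix A. □

### C. Dual updates: Prices or refusals

After probing, player $i$ holds $y_i=z_i-\eta\hat g_i$ with $\eta=\tau/L^2$, and the players need $\Pi_{\mathcal Q}y$. When $\mathcal Q$ is known, this requires no plays. For the constraints of [13], it is the limit of the standard price iteration
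$$x_i=\Pi_{\mathcal U_i}(y_i-A_i^\top\lambda),\qquad \lambda\leftarrow\big[\lambda+(Ax-b)/\|A\|^2\big]_+,$$
in which the dual player sees only $Ax-b$. We treat this computation as exact.

In the refusal model, each player first projects $\hat g_i$ onto the ball of radius $G$, which does not increase its error. The projection onto $\mathcal Q$ is then replaced by the following *walk*, with $\delta=T^{-2/7}$ and $J=\lceil\eta G\sqrt N/\delta\rceil$.

1. The profile $z$ is played. The players in turn attempt to move to $z_i+\delta\omega_i$, where $\omega_i$ is standard Gaussian.
2. For $s=1,\dots,J$, put $y^s=z+(s/J)(y-z)$ and make $\lceil\delta^{-9/4}\rceil$ sweeps through the $n$ scalar coordinates.
3. Within a sweep, the owner of coordinate $j$ draws $t\in[-\delta,\delta]$ with density $q(t)\propto1/(|t|+\delta^{14})$. It attempts to replace $x_j$ by $x_j+t$ with probability
$$\tfrac12\min\Big\{1,\ \exp\frac{(x_j-y_j^s)^2-(x_j+t-y_j^s)^2}{2\delta^2}\Big\}.$$

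Each player uses only its own blocks of $x$, $y$ and $z$.

**Lemma III.2.** *There is a polynomial $T_0$ in $N,d,R,1/\rho,G,L,1/\tau,\sigma,1/\sigma$ such that, for $T\ge T_0$, the walk takes at most $T/(2K)$ rounds and its end point $x\in\mathcal Q$ satisfies*
$$\mathbb E\big[\|x-\Pi_{\mathcal Q}y\|^2\mid z,y\big]\le Nw^2 .$$

*Proof.* See Appendix B. □

### D. Algorithm and Minimax Rate

**Algorithm 1** Factorial zeroth-order algorithm

> **Require:** $u^0=0$, $\gamma=1-1/(2\kappa^2)$, $k=\lfloor\frac12\log(T/N)\rfloor$, and the design with the smaller overhead $\Gamma$.
>
> **for** $m=1,\dots,K$ **do**
>
> 1. Set $z^m=(1-w/\rho)u^{m-1}$.
> 2. Compute $\hat g^m$ at $z^m$ with budget $P_m=\dfrac T{4K}+\dfrac{T\gamma^{K-m}}{8\kappa^2}$.
> 3. Set $u^m=\Pi_{\mathcal Q}(z^m-\eta\hat g^m)$. In the refusal model, use the walk instead.
>
> **return** $u^K$.

**Theorem III.1.** *Let Assumptions 1–3 and (2) hold. There is an absolute constant $c>0$ such that*
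$$c\,\frac{Nd\sigma}{\tau}\sqrt{\frac\Lambda T}\ \le\ \mathcal R_T\ \le\ (45\alpha\kappa^2)^2\,\frac{Nd\sigma}{\tau}\sqrt{\frac\Lambda T}. \tag{5}$$
*Moreover:*

1. *The lower bound holds even if plays outside $\mathcal Q$ are allowed.*
2. *Algorithm 1 attains the upper bound, and all its plays are feasible.*
3. *If $T\ge T_0$, Algorithm 1 attains the same upper bound in the refusal model.*

*Proof.* The upper bounds are proved in Appendix C and the lower bound in Appendix D. □

The theorem describes three regimes.

- If $B\lesssim\sigma$, or if $T$ is exponential in $N$, the game is no harder than $N$ separate optimization problems.
- If $1\lesssim B^2/\sigma^2\lesssim N/\log(T/N)$, simultaneous probing is optimal. Every algorithm then has worst-case error at least proportional to $B$.
- For larger $B$, including the setting of [13], factorial probing is optimal. Its overhead is smaller than that of probing one player at a time by a factor of order $\min\{N,\log(T/N)\}$.

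The lower bound rests on a combinatorial fact: no list of profiles contains substantially more unilateral comparisons than a factorial design. For a sequence of $T$ words of length $N$ over any alphabet, let $e_i$ be the least number of terms that must be deleted so that any two remaining words that agree outside position $i$ also agree at position $i$.

**Lemma III.3.** *For every $\mu\ge1$, $\ \sum_{i=1}^N\min\{e_i,\mu\}\le T(2+\log\mu)$.*

*Proof.* Form the prefix tree of the words, and let $|v|$ be the number of terms passing through node $v$. At each internal node, call one largest child heavy and the others light. After deleting the terms that pass through a light node of depth $i$, the $i$th letter is determined by the preceding ones. Hence
$$\sum_i\min\{e_i,\mu\}\le\sum_{v\text{ light}}\min\{|v|,\mu\}.$$

A light node has at most half the size of its parent. So each term meets at most $1+\log\mu$ light nodes of size at most $\mu$, and these nodes contribute at most $T(1+\log\mu)$.

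The nodes of size greater than $\mu$, if there are any, form a subtree with at most $T/\mu$ leaves. Every internal node of this subtree has its heavy child in the subtree. The subtree therefore has fewer light nodes than leaves, and they contribute at most $T$. □

The externalities used for the lower bound oscillate rapidly. When the noise is small, however, they can be taken both small and flat.

**Corollary III.1.** *Let $B=\infty$ and let (2) hold. The lower bound in (5), with $\log(nT)$ in place of $\log(T/N)$, holds already for games $f_i=g_i(u_i)+h_i(u_{-i})$ that satisfy, on $\mathcal Q$,*
$$|g_i|\le2\tau R^2,\qquad\|\nabla g_i\|\le3\tau R,\qquad|h_i|\le\sigma N\sqrt n,\qquad\|\nabla h_i\|\le C\,Nn\,(NT)^{1/4}\sqrt{\sigma\tau},$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix E. □

Thus fixed bounds on the costs and on their full gradients do not remove the overhead once $\sigma$ is polynomially small.

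## IV. Application Scenarios

Consider a one-product version of the Cournot market in [13]. Factory $i$ produces $u_i\in[0,10]$, subject to $\sum_iu_i\le5N$, at expected cost
$$f_i(u)=u_i^2-2\Big(12-\frac1N\sum_ju_j\Big)u_i+h_i(u_{-i}).$$
The added term $h_i$ is an unknown smooth damage caused by the other factories. The Jacobian of $M$ is symmetric with eigenvalues $2+2/N$ and $4+2/N$, so we may take $\tau=2$ and $L=6$. Centering at $u_i=2.5$ gives $\rho=2.5$ and $R=7.5$. Hence $\alpha=\kappa=3$ for every $N$. The following cases are evaluations of the bounds above.

*Case 1: Bounded damage.* If $|h_i|$ is bounded independently of $N$, the mean-square error per factory is $O(T^{-1/2})$, uniformly in $N$ subject to (2).

*Case 2: Unrestricted damage.* Let $N=30$, $\sigma=2$ and $T=30\cdot2^{20}$. Then $w\approx0.017$ and $K=128$, so (2) holds. Algorithm 1 uses three groups of ten factories and has $\Gamma=3$, whatever the damage is. Probing one factory at a time has $\Gamma=30$. Simultaneous probing has $\Gamma>4000$ even when $h_i=0$.

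## V. Conclusions and Future Work

We found the minimax error of payoff-based learning of the variational equilibrium in strongly monotone stochastic games. Interference between players multiplies the required number of plays by $\Lambda$, even for a central planner. Removing the coordinator costs only a polynomial burn-in.

The dependence of (5) on $\kappa$ and $\alpha$ has not been optimized, and the polynomial $T_0$ has high degree. It also remains open to find the exact rate, at all noise levels, when the externalities have a prescribed Lipschitz constant or a prescribed interaction graph.

## Appendix

We use the probability density $p(s)=\cos^2(\pi s/2)$ on $[-1,1]$, extended by zero. It is log-concave, its derivative is Lipschitz, and
$$\int (p')^2/p=\int(-\ln p)''\,p=\pi^2. \tag{6}$$

### A. Proof of Lemma III.1

Let $I$ be a set of players, and let $x$ be obtained from $z$ by moving each block in $I$ a distance $w$. If $x^i\in\mathcal Q$ and $\|x^i-x\|\le w$ for $i\in I$, then
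$$\Big(\sum_{i\in I}\|M_i(x^i)-M_i(z)\|^2\Big)^{1/2}\le Lw\sqrt{|I|}+\|M(x)-M(z)\|\le2Lw\sqrt{|I|}. \tag{7}$$

*Bias.* Let $I$ be the group of player $i$, or the set of all players under simultaneous probing. In both designs $\mathbb E\hat g_i=(d/w)\mathbb E[f_i(x)v_i]$, where $x_j=z_j+wv_j$ for $j\in I$, the $v_j$ are independent and uniform on the sphere, and $x_j=z_j$ otherwise.

By the divergence theorem, this equals $\mathbb EM_i(x^i)$, where $x^i$ is obtained from $x$ by shrinking $v_i$ radially to a uniform point of the unit ball. Jensen's inequality and (7), summed over the groups, give
$$\|\mathbb E\hat g-M(z)\|^2\le4NL^2w^2.$$

*Variance of simultaneous probing.* A record of one player has second moment at most $d^2(B^2+\sigma^2)/w^2$. Since $\lfloor P\rfloor\ge P/2$, the claim follows.

*Variance of factorial probing.* Let $x^{l,\varepsilon}$ be the profiles played by the group of player $i$. The value $f_i(z_i,x_{-i}^{l,\varepsilon})$ does not depend on $\varepsilon_i$. Subtracting it shows that the noise-free coefficient of $v_i^l$ in (4) equals
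$$D_i^l=2^{-k}\sum_\varepsilon\int_0^1\big\langle M_i(z_i+sw\varepsilon_iv_i^l,\,x_{-i}^{l,\varepsilon}),\,v_i^l\big\rangle\,ds.$$
By (7) and Jensen's inequality, $\sum_i(D_i^l-\langle M_i(z),v_i^l\rangle)^2\le4NL^2w^2$ for each $l$. The bases are orthonormal, so the noise-free record of a pass is within squared distance $4dNL^2w^2$ of $M(z)$. Averaging at least $d$ independent passes leaves variance at most $4NL^2w^2$.

Given all the bases, the noise terms are martingale differences. They add at most
$$\frac{Nd\sigma^2}{2^kw^2\lfloor P/S\rfloor}\le\frac{2Nd^2\sigma^2\Gamma}{w^2P}.\qquad\square$$

### B. Proof of Lemma III.2

In this proof, $C$ denotes quantities bounded by a polynomial in the parameters listed in the lemma. "For large $T$" means for $T$ above such a polynomial. We have $K\le C\ln T$, and the walk takes at most $C\delta^{-13/4}=CT^{13/14}$ rounds. This is at most $T/(2K)$ for large $T$.

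Let $\nu_s$ be the Gaussian law $\mathcal N(y^s,\delta^2I)$ conditioned on $\mathcal Q$, with $y^0=z$. We use two standard inequalities.

- The Brascamp–Lieb inequality [26]: any Gaussian law with covariance $\delta^2I$, conditioned on a convex body, satisfies $\operatorname{Var}F\le\delta^2\,\mathbb E\|\nabla F\|^2$.
- The Efron–Stein inequality [27]: the variance of a function of independent variables is at most half the sum of the mean-square changes caused by resampling each variable.

Fix a stage and write $\nu=\nu_s$, also for its density. The update of coordinate $j$ is a lazy Metropolis kernel $P_j$ for $\nu$. It is self-adjoint on $L^2(\nu)$ with spectrum in $[0,1]$, and
$$\mathcal E_j(f):=\langle f,(I-P_j)f\rangle_\nu=\frac14\iint\min\{\nu(x),\nu(x+t\mathbf e_j)\}\,q(t)\,\big(f(x+t\mathbf e_j)-f(x)\big)^2\,dt\,dx.$$
Put $\mathcal E=\sum_j\mathcal E_j$.

**Step 1: a weak Poincaré inequality.** We claim that every measurable $f:\mathcal Q\to[0,1]$ satisfies
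$$\operatorname{Var}_\nu f\le C\delta^{-2}\ln(1/\delta)\,\mathcal E(f)+C\delta^{12}. \tag{8}$$

Put $\bar R=R\sqrt N$ and $r=\rho/\sqrt d$, so that $[-r,r]^n\subset\mathcal Q$. On $\mathcal Q$, the function $\ln\nu$ is Lipschitz with constant $H=(2\bar R+\eta G\sqrt N)/\delta^2$. Let
$$a_0=\frac1{2n+2\bar RH},\qquad a_1=\frac{\delta^{14}}r.$$
Then $1/a_0\le C\delta^{-2}$. For large $T$ we also have $a_1\le a_0$ and $2a_0r\le\delta$.

Let $X\sim\nu$, and let $Z$ be independent of $X$ with independent coordinates of density $p$. For $a\in[a_1,a_0]$, define
$$X_a=(1-a)X+arZ\in\mathcal Q.$$
Since $\|X_a-X\|\le2a\bar R$, the density of $X_a$ given $Z$ is at most
$$(1-a)^{-n}e^{2a\bar RH}\nu\le e^{a/a_0}\nu. \tag{9}$$
Let $F_a(x)$ and $W_a(x)$ be the mean and variance of $f(X_a)$ given $X=x$.

Resampling $Z_j$ moves $X_a$ to a point $X_a+t\mathbf e_j\in\mathcal Q$ with $|t|\le2ar$. Given $Z$, the variables $X_a$ and $t$ are independent. By (9), their joint density is therefore at most $e\,\nu(x)/(ar)$. The values of $\nu$ at the two points differ by a factor at most $e$, because $2arH\le1$. Also $1/(ar)\le C\ln(1/\delta)\,q(t)$, because $|t|+\delta^{14}\le3ar$. The Efron–Stein inequality now gives
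$$\mathbb EW_a(X)\le\bar W:=C\ln(1/\delta)\,\mathcal E(f)\qquad(a_1\le a\le a_0). \tag{10}$$

The density of $X_a$ given $X=x$ is continuously differentiable in $(x,a)$. With $\chi=p'/p$, its logarithmic derivatives in $x_j$ and in $a$ are
$$-\frac{1-a}{ar}\chi(Z_j)\qquad\text{and}\qquad\frac1a\sum_j\Big[\chi(Z_j)\Big(\frac{x_j}r-Z_j\Big)-1\Big].$$
The terms for different $j$ are independent and centered, and $\mathbb E\chi(Z_j)^2=\pi^2$. By the Cauchy–Schwarz inequality,
$$\|\nabla F_a\|^2\le\frac{\pi^2W_a}{(ar)^2},\qquad|\partial_aF_a|^2\le\frac{CW_a}{a^2}.$$

Now decompose
$$f(X_{a_1})=\big[f(X_{a_1})-F_{a_1}(X)\big]-\int_{a_1}^{a_0}\partial_aF_a(X)\,da+F_{a_0}(X).$$
Apply (10) to all three terms, using the Brascamp–Lieb inequality for the last one. This gives
$$\sqrt{\operatorname{Var}f(X_{a_1})}\le\sqrt{\bar W}\Big(1+C\ln\frac{a_0}{a_1}+\frac{\pi\delta}{a_0r}\Big)\le\frac{C\sqrt{\bar W}}\delta.$$
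By (9), the law of $X_{a_1}$ is within total variation distance $a_1/a_0\le C\delta^{12}$ of $\nu$. Since $0\le f\le1$, (8) follows.

**Step 2: one stage.** Put $f_0=f$, $f_j=P_jf_{j-1}$ and $\Delta_j=\|f_{j-1}\|_\nu^2-\|f_j\|_\nu^2$. The spectral bounds on $P_j$ give
$$\Delta_j\ge\mathcal E_j(f_{j-1})\ge\|f_j-f_{j-1}\|_\nu^2.$$
The seminorm $\sqrt{\mathcal E_j}$ is dominated by $\|\cdot\|_\nu$, so $\sqrt{\mathcal E_j(f)}\le\sum_{l\le j}\sqrt{\Delta_l}$. Hence a sweep reduces the variance by at least $\mathcal E(f)/n^2$. It also preserves the mean and the range $[0,1]$.

Let $\mathsf S$ be the operator of a whole stage, acting on densities with respect to $\nu$. By (8), for large $T$,
$$\operatorname{Var}_\nu(\mathsf Sf)\le\exp\Big(-\frac{\delta^{-1/4}}{C\ln(1/\delta)}\Big)+C\delta^{12}\le C\delta^{12}. \tag{11}$$

Let $h=d\nu_{s-1}/d\nu_s$ and $\Psi(t)=\ln\mathbb E_\nu\exp(t\langle y^{s-1}-y^s,X\rangle/\delta^2)$. Exponential tilts of $\nu$ are again conditioned Gaussians, and $\|y^{s-1}-y^s\|\le\delta$. The Brascamp–Lieb inequality thus gives $\Psi''\le1$, and
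$$\mathbb E_\nu h^2=e^{\Psi(2)-2\Psi(1)}\le e.$$
Apply (11) to $f=\min\{\delta^3h,1\}$. The remainder $h-\delta^{-3}f$ is nonnegative and has mean at most $e\delta^3$. Therefore $\|\mathsf Sh-1\|_{L^1(\nu)}\le C\delta^3$.

**Step 3: the end point.** By (3), all initial attempts succeed when $\delta\|\omega\|\le w$. The initial law is therefore within total variation distance $2\,\mathbb P(\|\omega\|>w/\delta)$ of $\nu_0$. Since $w/\delta\ge\sqrt{\sigma/\tau}\,T^{1/28}$, Markov's inequality for the sixteenth moment bounds this by $C\delta^2$.

Markov kernels contract total variation, so the errors of the $J\le C/\delta$ stages add up. The final law is within $C\delta^2$ of $\nu_J$.

Let $\bar y=\Pi_{\mathcal Q}y$. In polar coordinates about $\bar y$, the radial density of $\nu_J$ along a feasible unit direction $v$ is proportional to
$$t^{n-1}e^{-t^2/(2\delta^2)}\cdot e^{-t\langle v,\bar y-y\rangle/\delta^2}\,\mathbf 1[\bar y+tv\in\mathcal Q].$$
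The factor after the dot is nonincreasing in $t$, since $\langle v,\bar y-y\rangle\ge0$ and $\mathcal Q$ is convex. Hence $\mathbb E_{\nu_J}\|X-\bar y\|^2\le n\delta^2$.

The end point thus has mean-square error at most $C\delta^2=CT^{-4/7}$. For large $T$ this is below $Nw^2$, because $w^2\ge(\sigma/\tau)T^{-1/2}$. □

### C. Proof of Theorem III.1: Upper bounds

The budgets sum to at most $T/2$. In the refusal model, the walks take at most another $T/2$ rounds. All plays are feasible by (3).

By (2), $P_m\ge T/(4K)\ge d^2N\sqrt{T/N}\ge dS$, so Lemma III.1 applies. Also $k\ge\frac14\log(T/N)$, so the selected design has $\Gamma\le4\Lambda$. Using $P_m\ge T\gamma^{K-m}/(8\kappa^2)$ and (1), we get
$$\mathbb E\|\hat g^m-M(z^m)\|^2\le8NL^2w^2+64NL^2w^2\gamma^{m-K}\le81NL^2w^2\gamma^{m-K}.$$

We have $u^*=\Pi_{\mathcal Q}(u^*-\eta M(u^*))$. On $\mathcal Q$, the map $I-\eta M$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le\gamma$. Moreover, $\|z^m-u^{m-1}\|\le\alpha w\sqrt N$ and $\eta L\le1$.

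Let $E_m=(\mathbb E\|u^m-u^*\|^2)^{1/2}$. Allowing for the error in Lemma III.2, we obtain in both models
$$E_m\le\gamma E_{m-1}+\big(\alpha+9\gamma^{(m-K)/2}+1\big)w\sqrt N.$$
Since $\gamma^KE_0\le\gamma^KR\sqrt N\le w\sqrt N$ and $\sum_{j\ge0}\gamma^{j/2}\le4\kappa^2$, it follows that
$$E_K\le(1+44\alpha\kappa^2)\,w\sqrt N\le45\alpha\kappa^2w\sqrt N.$$
Squaring gives the upper bound in (5). □

### D. Proof of Theorem III.1: Lower bound

Let $\phi$ be the odd function with $\phi'(s)=\min\{1,(2-|s|)_+\}$. Then $|\phi|\le3/2$, and both $\phi$ and $\phi'$ are 1-Lipschitz. For $T\ge2N$ and $\beta>0$, put
$$\Lambda_\beta=1+\min\Big\{\frac{\beta^2}{\sigma^2},\frac N{\log(T/N)}\Big\},\qquad a=c_0\Big(\frac{\sigma^2\Lambda_\beta}{\tau^2T}\Big)^{1/4},\qquad r=\frac a{\sqrt{\Lambda_\beta}},$$
where $c_0\le1/2$ is a small absolute constant.

We first study an auxiliary estimation problem. Let the variables $\theta_{ij}$ and $\zeta_i(c)/\beta$, for $i\le N$, $j\le d$ and $c\in\mathbb Z^{n-d}$, be independent with density $p$. In each round $t\le T$, a learner chooses $x^t\in\mathbb R^n$ and $c^t\in\mathbb Z^n$ with $\|x^t/r-c^t\|_\infty\le1$. For every $i$, it observes
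$$-\tau a^2\sum_j\theta_{ij}\,\phi(x^t_{ij}/a)+\zeta_i(c^t_{-i})+\text{independent }\mathcal N(0,\sigma^2)\text{ noise}.$$

**Lemma A.1.** *Every adaptive estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge n/17$.*

*Proof.* Regard $c^1,\dots,c^T$ as words of length $N$ over the alphabet $\mathbb Z^d$, and let $\mu=512\,(T/N)\log(T/N)$. Then $2+\log\mu\le13\log(T/N)$, so Lemma III.3 gives
$$\frac1N\sum_i\mathbb P(e_i>\mu)\le\frac{13}{512}<\frac1{33}. \tag{12}$$

Fix $(i,j)$ and write $\vartheta=\theta_{ij}$. Condition on the other entries of $\theta$, on the fields $\zeta_{i'}$ and noises of the other players, and on the learner's random seed. After known terms are subtracted, the data are
$$Y_t=\vartheta\psi_t+\zeta_i(c^t_{-i})+\text{noise},\qquad\psi_t=-\tau a^2\phi(x^t_{ij}/a),$$
and $(x^t,c^t)$ is a function of $Y_1,\dots,Y_{t-1}$.

The value of $e_i$ for the first $t$ words is nondecreasing in $t$. *Censor* the experiment by withholding all observations from the first round in which this value exceeds $\mu$. Whether $Y_t$ is withheld is determined by the earlier observations. We now bound the Fisher information $\mathcal I(\vartheta)$ of the censored experiment.

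Group the retained rounds into *lines* $\ell$ according to the value of $c^t_{-i}$. Let $p_\beta$ be the density of $\zeta_i(c)$. Up to a factor free of $\vartheta$, the likelihood is
$$\prod_\ell\int p_\beta(\zeta)\exp\Big(-\sum_{t\in\ell}\frac{(Y_t-\vartheta\psi_t-\zeta)^2}{2\sigma^2}\Big)d\zeta.$$

Fix the data and choose any number $\psi_\ell$ for each line. The substitution $s=\zeta+\vartheta\psi_\ell$ turns the factor of line $\ell$ into $\int e^{-V}ds$, where
$$V=-\ln p_\beta(s-\vartheta\psi_\ell)+\sum_{t\in\ell}\frac{(Y_t-\vartheta(\psi_t-\psi_\ell)-s)^2}{2\sigma^2}.$$
Since $p_\beta'$ is Lipschitz, we may differentiate twice under the integral. The result is that $-\partial_\vartheta^2\ln\int e^{-V}ds$ equals the posterior mean of $\partial_\vartheta^2V$ minus the posterior variance of $\partial_\vartheta V$. It is therefore at most
$$\frac1{\sigma^2}\sum_{t\in\ell}(\psi_t-\psi_\ell)^2+\psi_\ell^2\,\mathbb E\big[(-\ln p_\beta)''(\zeta_\ell)\mid\vartheta,\text{data}\big], \tag{13}$$
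where $\zeta_\ell$ is the value of $\zeta_i$ on the line.

The likelihood is a mixture of Gaussian likelihoods with bounded means, so $\mathcal I$ equals the expected negative second derivative of the log-likelihood. We use (13) in two ways.

First, take $\psi_\ell=0$. This gives $\mathcal I\le\frac94\tau^2a^4T/\sigma^2$.

Second, take $\psi_\ell=\psi_t$ for a round $t\in\ell$ whose letter $c_i^t$ is most frequent in $\ell$. Rounds with that letter have $|\psi_t-\psi_\ell|\le2\tau ar$. By the censoring, at most $\mu$ rounds in all lines together have another letter, and for them $|\psi_t-\psi_\ell|\le3\tau a^2$.

For the last term of (13), note that $(-\ln p_\beta)''\ge0$ and $\psi_\ell^2\le\frac94\tau^2a^4$. When a line is first visited, its value $\zeta_\ell$ is independent of the past. By (6),
$$\mathbb E\sum_\ell(-\ln p_\beta)''(\zeta_\ell)\le\frac{\pi^2T}{\beta^2}.$$

Combining the two choices,
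$$\mathcal I\le\frac{\tau^2a^4T}{\sigma^2}\min\Big\{\frac94,\ \frac4{\Lambda_\beta}+\frac{9\mu}T+\frac{23\sigma^2}{\beta^2}\Big\}.$$
The minimum is at most an absolute constant times $1/\Lambda_\beta$: use its first entry if $\Lambda_\beta\le2$, and its second otherwise. The prefactor equals $c_0^4\Lambda_\beta$. So $\mathcal I\le1$ when $c_0$ is small enough.

The van Trees inequality [19] states that the Bayes mean-square error is at least the reciprocal of the sum of the prior's Fisher information and the averaged Fisher information of the experiment. Here it gives the lower bound $1/(\pi^2+1)>1/11$.

Apply it to the estimator that equals $\hat\theta_{ij}$ if no censoring occurs and $0$ otherwise. Since $|\vartheta|\le1$, removing the conditioning gives
$$\mathbb E(\hat\theta_{ij}-\theta_{ij})^2\ge\frac1{11}-\mathbb P(e_i>\mu).$$
Summing over $(i,j)$ and using (12) completes the proof. □

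We now build the games. Take $\beta=\min\{B/2,\sigma\sqrt N\}$, so that $\Lambda/4\le\Lambda_\beta\le\Lambda$ and $a\sqrt d\le w/2$. Let $f_i=g_i+h_i$, observed with independent $\mathcal N(0,\sigma^2)$ noise, where
$$g_i(u_i)=\tau\|u_i\|^2-\tau a^2\sum_j\theta_{ij}\,\phi(u_{ij}/a),\qquad h_i(u_{-i})=\zeta_i(\lfloor u_{-i}/r\rfloor). \tag{14}$$

The pseudo-gradient acts coordinatewise with slopes in $[\tau,3\tau]$, so Assumption 2 holds on all of $\mathbb R^n$. It vanishes at $a\theta/2$, which lies in $\mathcal Q$ by (2). Hence $u^*=a\theta/2$. On $\mathcal Q$ we have $|g_i|\le2\tau R^2$, so $|f_i|\le B$.

A play at any $x\in\mathbb R^n$ is a round of the auxiliary problem with $c=\lfloor x/r\rfloor$. Lemma A.1 therefore gives, for every algorithm,
$$\mathbb E\|\hat u-u^*\|^2\ge\frac{na^2}{68}\ge\frac{c_0^2}{136}\,\frac{Nd\sigma}\tau\sqrt{\frac\Lambda T}. \tag{15}$$

It remains to make $h_i$ smooth. Replace it by $h_i^\epsilon(x)=\mathbb E\,h_i(x+\epsilon U)$, where $U$ has a smooth density supported in $(0,1)^{n-d}$. The resulting games satisfy Assumptions 1–3.

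The cells of the floor function are half-open, so at each point $x$ we have $h_i^\epsilon(x)=h_i(x)$ for all small $\epsilon$. Fix a realization of $\theta$, $\zeta$, the noise and the seed. There are finitely many plays, so the runs on the two games coincide for all small $\epsilon$. By Fatou's lemma, the lower limit of the Bayes error as $\epsilon\to0$ satisfies (15). The worst-case error is at least as large. □

### E. Proof of Corollary III.1

Put $m=nN$. Consider the auxiliary problem with $mT$ rounds, noise variance $\tilde\sigma^2=m\sigma^2/2$ and $\beta^2=N\tilde\sigma^2$. Its parameters are
$$\Lambda_\beta=1+\frac N{\log(nT)},\qquad a^4=\frac{c_0^4\sigma^2\Lambda_\beta}{2\tau^2T},\qquad r=\frac a{\sqrt{\Lambda_\beta}}.$$
Keep $g_i$ as in (14). Again $a\sqrt d\le w/2$, so $u^*=a\theta/2$ and $g_i$ has the stated bounds. With $\mathbf 1$ the all-ones vector, let
$$h_i(u_{-i})=\int_0^1\zeta_i\big(\lfloor u_{-i}/r+s\mathbf 1\rfloor\big)\,ds.$$

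Then $|h_i|\le\beta\le\sigma N\sqrt n$. Changing one coordinate by $t$ changes the integrand on a set of measure at most $|t|/r$. Hence $h_i$ is Lipschitz with constant
$$2\beta\sqrt n/r\le C\,Nn\,(NT)^{1/4}\sqrt{\sigma\tau}.$$

Define the observed cost at $u$ as follows. Draw $s_l$ uniformly from $[(l-1)/m,l/m)$, independently for $l\le m$. Average the $m$ auxiliary observations with $x=u$ and $c=\lfloor u/r+s_l\mathbf 1\rfloor$, and add $\tau\|u_i\|^2$.

This observation has mean $g_i+h_i$. The integrand defining $h_i$ jumps in at most $n$ of the $m$ intervals, so the variance is at most
$$\frac{n\beta^2}{m^2}+\frac{\tilde\sigma^2}m=\sigma^2.$$
Thus $T$ plays can be simulated by $mT$ auxiliary rounds, and Lemma A.1 gives $\mathbb E\|\hat u-u^*\|^2\ge na^2/68$, which is the claimed bound.

Finally, mollify $h_i$ and shift the observed costs by the resulting change. This makes $h_i$ smooth and preserves both of its bounds and the variance. The shift tends to zero uniformly with the mollification radius. Since the noise has an independent Gaussian component, the law of the run converges in total variation. We may assume $\hat u\in\mathcal Q$, so the loss is bounded and the lower bound passes to the limit. □
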